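# Steering Transport Maps with Linear Stochastic Interpolants

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which transport maps can be approximated by the flows of spatially linear stochastic interpolants $A_tx_0+B_tx_1$ with a Gaussian base. With scalar coefficients, the schedule has no effect on the final map, and this map is in general not optimal. With matrix coefficients in dimension $d\ge2$, there is a trichotomy. A Gaussian target admits only affine maps. A centrally symmetric non-Gaussian target admits, up to arbitrarily small error, every transport map that respects the symmetry. Any other target admits every transport map. Moreover, one schedule can steer all the targets in a compact family at once. As a result, there is a sequence of linear interpolants, depending only on the dimension, whose flow maps converge to the optimal transport map for every target with a finite moment of some order above two. For skewed targets, rotating the noise and revisiting noise levels already reaches every map, using only the velocity of the standard model. The results are qualitative and concern exact velocities.

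## 1 Introduction

A flow-based generative model provides samples from a target distribution, and also a map that assigns a sample to each noise vector. Many maps give the same samples in law. In the method of Albergo & Vanden-Eijnden (2023), the choice among them is made by an interpolant $x_t=I_t(x_0,x_1)$ between independent draws $x_0$ from the base and $x_1$ from the target. Minimizing a quadratic objective gives the velocity and the flow

$$v_t(x)=\mathbb E[\dot x_t\mid x_t=x],\qquad \dot X_t(z)=v_t(X_t(z)),\qquad X_0(z)=z, \tag{1}$$

and the *flow map* $X_1$ carries the base to the target. Their default choice is

$$x_t=\cos(\tfrac12\pi t)\,x_0+\sin(\tfrac12\pi t)\,x_1. \tag{2}$$

They also propose to approach optimal transport by optimizing the interpolant. Their theoretical result (Proposition 2) uses nonlinear interpolants that depend on the target. Their experiments (Appendix H) learn the two coefficients in $a_tx_0+b_tx_1$. This shortens the path, but it cannot change $X_1$, because such an interpolant is (2) after a rescaling of space and a change of time.

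We ask what happens when the two coefficients are matrices:

$$x_t=A_tx_0+B_tx_1. \tag{3}$$

*Which maps can then be built?* The schedule is still a curve in a finite-dimensional space, and $x_t$ is still Gaussian given $x_1$ when the base is Gaussian. Nevertheless, essentially every map can be built. Our **main contributions** are the following.

- We identify the closure of the set of flow maps of (3) for every target density with finite variance. The only obstructions are Gaussianity and central symmetry.
- We show that one schedule can produce separately prescribed maps for all the non-Gaussian targets in a compact family. The prescription need only be continuous and compatible with translations and with $x\mapsto-x$.
- We deduce that optimal transport maps can be approximated by linear interpolants chosen *before the target is known*. This takes a single quadratic regression on independent pairs, with no outer maximization or rectification.
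- For targets with nonzero skewness vector, we show that the velocity of (2) alone suffices to reach every transport map.
- We show that these density results fail for schedules whose signal-to-noise ratio only increases.

### 1.1 Related works

**Scalar schedules.** With a Gaussian base, the flow map of (2) is the map of Kim & Milman (2012). Khrulkov et al. (2023) conjectured that it is optimal, and Lavenant & Santambrogio (2022) showed that it need not be. Albergo et al. (2024) optimize scalar coefficients and note that this class does not guarantee optimal transport. Tsimpos et al. (2026) construct straight flows with independent endpoints between Gaussians, and give obstructions for separated modes. Those obstructions concern whole trajectories, whereas we prescribe the final map.

**Matrix schedules.** Interpolants of the form (3) are developed by Negrel et al. (2025), who train one model for many schedules. Path dependence of multi-parameter flows appears in Albergo et al. (2024), and Téllez et al. (2026) design flows that avoid it. Closest to our question, Claustre et al. (2026, Remark 1) observe for Gaussian targets that matrix schedules with the same covariance path can give different flows. Abdelgalil & Georgiou (2024) study the rotations generated by loops of Gaussian optimal transports. In both works the maps are linear. We know of no earlier description of the reachable maps for a non-Gaussian target.

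**Geometric control.** Generating diffeomorphisms by Lie brackets is classical (Agrachev & Caponigro, 2009). It has been applied to optimal maps (Scagliotti & Farinelli, 2023) and to volume-preserving flows (Agrachev & Kazandjian, 2026). The idea that brackets can generate multiplication by functions of an unknown parameter comes from ensemble control (Li & Khaneja, 2009; Agrachev et al., 2016). In our problem the vector fields are dictated by an arbitrary target, and the main task is to prove that they always generate enough. Lemma B.4 is modeled on the theorem of Nachbin (1949), and our use of permutations of cubes follows Brenier & Gangbo (2003). The role of non-Gaussianity has an analogue in continuous-variable quantum computation (Lloyd & Braunstein, 1999).

### 1.2 Notations and assumptions

Throughout, $d\ge2$ and the base is $\gamma=N(0,\mathrm{Id})$, whose density is also written $\gamma$. The target $\mu$ lies in the space $\mathcal P_2$ of probability measures on $\mathbb R^d$ with finite second moment, equipped with the distance $W_2$. It need not have a density, and Gaussian measures may be degenerate. We write $\|\cdot\|$ for the norm of $L^2(\gamma;\mathbb R^d)$.

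A *linear interpolant* is a process (3) with $C^1$ coefficients in $\mathbb R^{d\times d}$ such that $A_0=B_1=\mathrm{Id}$, $A_1=B_0=0$, and $A_t$ is invertible for $t<1$. Its flow map $X_1^\mu$ is well defined for every $\mu\in\mathcal P_2$ (Appendix A). We write $S_\mu$ for the flow map of (2), and $T^*_\mu$ for the optimal map from $\gamma$ to $\mu$ for the quadratic cost.

A *transport rule* on $\mathcal K\subset\mathcal P_2$ is a continuous map $\mu\mapsto T_\mu\in L^2(\gamma;\mathbb R^d)$ with $T_\mu\sharp\gamma=\mu$. It is *equivariant* if

$$T_\nu(z)=m+\sigma T_\mu(\sigma z) \tag{4}$$

whenever $\mu,\nu\in\mathcal K$ and $\nu$ is the image of $\mu$ under $x\mapsto m+\sigma x$, with $m\in\mathbb R^d$ and $\sigma=\pm1$.

## 2 Linear Interpolants and Their Flow Maps

Our main result is the following.

**Proposition 1.** *Let $\mathcal K\subset\mathcal P_2$ be compact. Let $T$ be an equivariant transport rule on $\mathcal K$ such that $T_\mu(z)=m+C^{1/2}z$ for every Gaussian $\mu=N(m,C)$ in $\mathcal K$. Then for every $\varepsilon>0$ there is one linear interpolant, with smooth coefficients, such that*

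$$\sup_{\mu\in\mathcal K}\|X_1^\mu-T_\mu\|<\varepsilon. \tag{5}$$

*Conversely, every uniform limit on $\mathcal K$ of flow maps of linear interpolants is an equivariant transport rule.*

The proof is in Appendix B. For families containing no Gaussian, the proposition identifies the closure exactly. We record two consequences.

**Corollary 2 (Trichotomy).** *Let $\mu\in\mathcal P_2$ have a density and mean $m$. The closure in $L^2(\gamma)$ of the flow maps of linear interpolants consists of:*

- *the maps $z\mapsto m+C^{1/2}Rz$ with $R\in SO(d)$, if $\mu=N(m,C)$;*
- *all maps $T$ with $T\sharp\gamma=\mu$ and $T-m$ odd, if $\mu$ is symmetric about $m$ and not Gaussian;*
- *all maps $T$ with $T\sharp\gamma=\mu$, in every other case.*

*Proof.* The last two cases are Proposition 1 with $\mathcal K=\{\mu\}$. In the first case the velocity is affine, so $X_t$ is affine with positive determinant for $t<1$. Hence $X_1$ has the stated form. Every $R$ is obtained by first rotating $x_0$ to $Rx_0$ and then running (2) from $Rx_0$. ∎

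**Corollary 3 (Universal optimal transport).** *There is a sequence of linear interpolants, depending only on $d$, whose flow maps converge in $L^2(\gamma)$ to $T_\mu^*$ for every target $\mu$ with a finite moment of some order greater than two.*

*Proof.* The map $T^*_\mu$ is the unique gradient of a convex function that pushes $\gamma$ to $\mu$. It therefore satisfies (4) and the condition on Gaussians. If $\mu_k\to\mu$ in $W_2$, then $T^*_{\mu_k}\to T^*_\mu$ in measure (Villani, 2009, Corollary 5.23). The norms also converge, so $T^*$ is a transport rule. Apply Proposition 1 with $\varepsilon=1/n$ to the compact set $\{\mu:\int|x|^{2+1/n}d\mu\le n\}$. Each target in the statement lies in this set for all large $n$. ∎

Each interpolant in this sequence reaches the target exactly. Only the optimality of the map is approximate.

We now outline the mechanism behind Proposition 1.

**Loops.** Starting from pure noise, add some signal $Bx_1$, rotate the noise, and remove the signal. The law returns to $\gamma$, but the individual particles do not return to their starting points. Such a loop produces a $\gamma$-preserving map $g_\mu$, and running (2) afterwards gives the flow map $S_\mu\circ g_\mu$. We need to identify the group that the loops generate.

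**Hamiltonians.** If $B=e\xi^T$ has rank one, the loop is explicit. It is a planar Hamiltonian flow, with Hamiltonian $e^{-r^2/2}/Q'(e\cdot z)$. Here $r$ is the radius in the plane of rotation, and $Q$ is the increasing map from $N(0,1)$ to a noisy copy of $\xi\cdot x_1$. For a Gaussian target $Q'$ is constant and the flow is a rotation. For any other target, some choice of $\xi$ makes it nonlinear.

**Telling targets apart.** Brackets between opposite Fourier modes generate an algebra of multipliers, which are functions of the radius and of the target. We show that this algebra separates any two radii and any two centered non-Gaussian targets that are not reflections of each other. A schedule can therefore move particles in one small region, for targets near a given one, while leaving everything else almost fixed, apart from the reflected copy.

**Sorting.** These localized motions exchange small cells. A partition of unity on $\mathcal K$ assembles the exchanges into the required maps.

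### 2.1 Link with score-based generative models

The loops above use anisotropic schedules. Consider instead the smaller class

$$x_t=\cos(\tfrac12\pi\tau_t)\,R_tx_0+\sin(\tfrac12\pi\tau_t)\,x_1,\qquad R_t\in SO(d), \tag{6}$$

where $R_0=\mathrm{Id}$, $\tau_0=0$, $\tau_1=1$, and $\tau_t\in[0,1)$ for $t<1$. Let $\bar v_\tau$ and $\bar\rho_\tau$ be the velocity and density of (2). Write $c=\cos(\frac12\pi\tau)$ and $s=\sin(\frac12\pi\tau)$. Under (2), the conditional mean of $x_0$ given $x_\tau=x$ is $cx-\frac2\pi s\,\bar v_\tau(x)$. The velocity of (6) is therefore

$$v_t(x)=\dot\tau_t\,\bar v_{\tau}(x)+\dot R_tR_t^T\big(c^2x-\tfrac2\pi cs\,\bar v_{\tau}(x)\big),\qquad \tau=\tau_t. \tag{7}$$

The term in parentheses equals $-c^2\nabla\log\bar\rho_\tau(x)$. So (7) adds a skew-symmetric matrix times the score to the usual velocity, and requires no new training.

**Proposition 4.** *Suppose that $\mu$ has a finite third moment, mean $m$, and $\mathbb E[\,|x_1-m|^2(x_1-m)]\ne0$. Then every map $T$ with $T\sharp\gamma=\mu$, and in particular $T^*_\mu$, is an $L^2(\gamma)$ limit of flow maps of interpolants (6).*

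The proof is in Appendix C. Here the schedule may depend on the target.

### 2.2 Likelihood bounds

The signal fraction of (3) is the matrix $N_t=B_t^T(A_tA_t^T+B_tB_t^T)^{-1}B_t$, which goes from $0$ to $\mathrm{Id}$. Our schedules raise and lower it many times. The next result shows that this is needed.

**Proposition 5.** *Let $x_1=Y+\zeta$, where $|Y|\le b$ and $\zeta\sim\gamma$ is independent of $Y$. Let $\rho_1$ be the density of $x_1$. Then every linear interpolant satisfies*

$$\big|\log\gamma(z)-\log\rho_1(X_1(z))\big|\le\frac{b^2}{2}\int_0^1\|\dot N_t\|_{\rm op}\,dt\qquad\text{for all }z. \tag{8}$$

*If $N_t$ is nondecreasing, the right side is at most $db^2/2$.*

The proof is in Appendix D. A fixed bound on the left side of (8) passes, almost everywhere, to $L^2$ limits. It is violated by transport maps that send a small set near the origin far into the tails. So for non-Gaussian targets of this form, the density statements in Corollary 2 fail for monotone schedules, and indeed under any fixed bound on the total variation of $N_t$.

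## 3 Discussion, Challenges, and Future Work

Spatial linearity places almost no restriction on the map that a stochastic interpolant builds. The conditional expectation in (1) supplies the nonlinearity, and it depends on the target strongly enough for one schedule to serve many targets.

The proofs give no bound on the length of the schedules, and we report no experiments. Long schedules may amplify errors in a learned velocity. Our interpolants also approximate the optimal *map* without following the shortest *path*, so the path-length objective of Albergo & Vanden-Eijnden (2023) need not select them.

We leave open the rate in Corollary 3, and whether monotone or diagonal schedules can reach $T_\mu^*$. We also leave open the classification for non-Gaussian bases, where rotating the noise in general changes its law.

## A Background on the flow maps

We use Proposition 8.1.8 of Ambrosio et al. (2008). Suppose a weakly continuous curve of probability measures $\rho_t$ solves the continuity equation on a compact time interval. Suppose its velocity is locally bounded, locally Lipschitz in space uniformly in time, and satisfies $\iint|v_t|\,d\rho_t\,dt<\infty$. Then the ODE has a solution on the whole interval for $\rho_0$-almost every initial point, and $X_t\sharp\rho_0=\rho_t$.

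**Lemma A.1.** *For a linear interpolant, $X_t^\mu$ is defined almost everywhere for $t<1$ and converges in $L^2(\gamma)$ as $t\to1$. For each $t\le1$, the map $\mu\mapsto X_t^\mu\in L^2(\gamma)$ is continuous. The limit $\mu\mapsto X_1^\mu$ is an equivariant transport rule on $\mathcal P_2$.*

*Proof.* For $t<1$,

$$v_t(x)=\dot A_tA_t^{-1}x+(\dot B_t-\dot A_tA_t^{-1}B_t)\,\frac{\int y\,\gamma(A_t^{-1}(x-B_ty))\,d\mu(y)}{\int\gamma(A_t^{-1}(x-B_ty))\,d\mu(y)}.$$

This field and its spatial derivatives are jointly continuous in $(\mu,t,x)$. Also $\mathbb E|v_t(x_t)|^2\le\mathbb E|\dot x_t|^2$ by Jensen's inequality. The quoted result applies and gives

$$\|X^\mu_t-X^\mu_s\|\le C|t-s|\,(1+\mathbb E|x_1|^2)^{1/2},$$

with $C$ independent of $\mu$. So the limit at $t=1$ exists, locally uniformly in $\mu$, and it has law $\mu$.

If $\mu_k\to\mu$ and $t<1$, continuous dependence for ODEs gives $X_t^{\mu_k}\to X_t^\mu$ almost everywhere. The norms converge because $\|X_t^\mu\|^2=\mathbb E|x_t|^2$. This gives continuity in $L^2$, which passes to $t=1$.

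Finally, let $\nu$ be as in (4). Since $\sigma x_0\sim\gamma$, we have $X_t^\nu(z)=B_tm+\sigma X_t^\mu(\sigma z)$. ∎

## B Proof of Proposition 1

The converse statement follows from Lemma A.1. For the direct statement, replace $\mathcal K$ by the compact set of laws of $\pm(x_1-\mathbb Ex_1)$, with $x_1\sim\mu\in\mathcal K$. Formula (4) transfers $T$ consistently to this set. The new rule is continuous because the new set is a quotient of the compact space $\mathcal K\times\{\pm1\}$.

We may therefore assume that $\mathcal K$ consists of centered measures and is invariant under $\mu\mapsto\check\mu$, where $\check\mu$ is the law of $-x_1$. A function of $\mu$ is called *even* or *odd* according to its behavior under this involution. For a map $g$ we put $\check g(z)=-g(-z)$. Let $\mathcal K_*\subset\mathcal K$ be the open set of non-Gaussian measures.

### B.1 Loops and attainable fields

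Let $\mathrm{Aut}$ be the group of invertible $\gamma$-preserving maps modulo null sets. It is a topological group under convergence in measure. Hence $C(\mathcal K;\mathrm{Aut})$ is a topological group under uniform convergence.

Fix a matrix $B$, a skew-symmetric matrix $\Omega$, and $\tau\in\mathbb R$. Starting from $Rx_0$ with $R\in SO(d)$, a *loop* runs through the three legs

$$Rx_0+sBx_1,\qquad e^{s\tau\Omega}Rx_0+Bx_1,\qquad e^{\tau\Omega}Rx_0+(1-s)Bx_1,\qquad s\in[0,1].$$

Since $\gamma$ is rotation invariant, the velocities do not depend on $R$, and the third leg reverses the first. Let $\Phi$ be the flow map of the first leg, and let $\rho_B$ be the density of $x_0+Bx_1$. The velocity of the second leg is

$$\tau\Omega\,\mathbb E[x_0\mid x_0+Bx_1=x]=-\tau\Omega\nabla\log\rho_B(x).$$

The loop therefore has flow map

$$g_\mu=\Phi^{-1}\circ\exp(-\tau\Omega\nabla\log\rho_B)\circ\Phi, \tag{B.1}$$

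where $\exp$ denotes the time-one flow. Replacing $\tau$ by $-\tau$ gives its inverse. By Lemma A.1, $g\in C(\mathcal K;\mathrm{Aut})$.

Let $\mathrm{Hol}$ be the group generated by these elements. Loops can be concatenated and then followed by (2), with the current $Rx_0$ in place of $x_0$. A change of time makes the junctions smooth. Thus, for every $g\in\mathrm{Hol}$, one linear interpolant has flow maps $S_\mu\circ g_\mu$ for all $\mu$. Since $(\mu,g)\mapsto S_\mu\circ g$ is continuous from $\mathcal K\times\mathrm{Aut}$ to $L^2$, it suffices to prove

$$\inf_{g\in\overline{\mathrm{Hol}}}\ \sup_{\mu\in\mathcal K}\|S_\mu\circ g_\mu-T_\mu\|=0. \tag{B.2}$$

Let $U\subset\mathbb R^d$ be the open set of points with at most one zero coordinate. Let $\psi$ be a continuous map from an open subset of $\mathcal K\times U$ to $U$. Call $\psi$ *approximable* if, for each compact subset $E$ of its domain and each $\delta>0$, some $g\in\mathrm{Hol}$ satisfies

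$$|g_\mu(z)-\psi(\mu,z)|<\delta\quad\text{for every $\mu$ and almost every $z$ with }(\mu,z)\in E.$$

Call a family of fields $u\in C(\mathcal K;C^\infty(U;\mathbb R^d))$ *attainable* if its local flow $\exp(tu)$ is approximable for every $t\in\mathbb R$. Spaces of smooth functions carry the topology of locally uniform convergence of all derivatives.

**Lemma B.1.** *The attainable families form a closed Lie algebra.*

*Proof.* Locally uniform limits of approximable maps are approximable. So are compositions: approximate the outer map on a compact neighborhood of the image of $E$, and use its uniform continuity and the fact that each $g_\mu$ preserves null sets.

Closedness now follows from continuous dependence of flows on fields. Sums and brackets follow from the product formulas

$$e^{t(u+w)}=\lim_n\big(e^{tu/n}e^{tw/n}\big)^n,\qquad e^{t^2[u,w]}=\lim_n\big(e^{-tw/n}e^{-tu/n}e^{tw/n}e^{tu/n}\big)^{n^2}.$$

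These hold uniformly on compact subsets of the domain of the left side. The errors are controlled by local $C^3$ norms, so they are uniform in $\mu$. Negative times in the second formula are obtained by exchanging $u$ and $w$. ∎

### B.2 Rank-one loops

Fix $i\ne j$. Let $(r,\theta)$ be polar coordinates in the $(z_i,z_j)$-plane, let $J=e_je_i^T-e_ie_j^T$, and put $\lambda=e^{-r^2/2}\in(0,1)$. A function $H$ on the punctured plane has the Hamiltonian field

$$u_H=-\lambda^{-1}J\nabla H=\partial_\lambda H\,\partial_\theta-\partial_\theta H\,\partial_\lambda$$

for the area form $\lambda\,dz_i\,dz_j$. The bracket $[u_H,u_K]$ has Hamiltonian $\partial_\lambda H\,\partial_\theta K-\partial_\theta H\,\partial_\lambda K$.

For a unit vector $\xi\in\mathbb R^d$, let $p$ be the density of $\xi\cdot x_1$ plus an independent standard normal variable. Let $Q$ be the increasing map from $N(0,1)$ to $p$, and set $h=1/Q'$.

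In (B.1), take $\Omega=J$ and $B=e\xi^T$, with $e$ a unit vector in the plane. The first leg moves only the coordinate $e\cdot z$. A one-dimensional flow is increasing, so $\Phi$ applies $Q$ to this coordinate.

Let $P$ be the planar marginal of $\rho_B$. The field $-J\nabla\log\rho_B$ is the Hamiltonian field of $P$ for the area form $P\,dz_i\,dz_j$. Up to a common factor $2\pi$, the map $\Phi$ pulls this form back to $\lambda\,dz_i\,dz_j$, and it pulls the function $P$ back to

$$H=\lambda\,h(e\cdot z). \tag{B.3}$$

So the loop is $\exp(\tau u_H)$, and $u_H$ is attainable. Define the real Fourier coefficients

$$h_q(r)=\frac1{2\pi}\int_0^{2\pi}h(r\cos\theta)\cos q\theta\,d\theta,\qquad F_{q,\xi}(\mu,\lambda)=\lambda h_q(r).$$

Reflecting $\mu$ replaces $h(t)$ by $h(-t)$, so $F_{q,\xi}$ has parity $(-1)^q$ in $\mu$.

**Lemma B.2.**

(a) *Each compact interval in $(0,1)$ has a complex neighborhood to which all the $F_{q,\xi}(\mu,\cdot)$ extend holomorphically, with joint continuity in $(\mu,\lambda)$.*

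(b) *$F_{q,\xi}(\mu,\lambda)\to0$ as $\lambda\to0$ for every $q$, and as $\lambda\to1$ for $q\ge1$.*

(c) *If $\mu$ is Gaussian, all the $F_{q,\xi}(\mu,\cdot)$ with $q\ge1$ vanish. If $\mu\in\mathcal K_*$, they have no common zero in $(0,1)$. In that case some $F_{1,\xi}(\mu,\cdot)$ is nonzero if $\mu\ne\check\mu$, and some $F_{2,\xi}(\mu,\cdot)$ is nonzero if $\mu=\check\mu$.*

(d) *The functions $F_{0,\xi}(\mu,\cdot)$ and $F_{1,\xi}(\mu,\cdot)$, as $\xi$ varies, determine $\mu$.*

(e) *Every $F_{q,\xi}(\mu,\cdot)^2$ extends analytically across $\lambda=1$. If $\mu\in\mathcal K_*$, at least one with $q\ge1$ does not extend analytically across $\lambda=0$.*

*Proof.* The distribution function of $p$ is entire, depends continuously on $(\mu,\xi)$, and has positive derivative on $\mathbb R$. The holomorphic inverse function theorem and compactness give (a). They also show that $h$ is real analytic on $\mathbb R$.

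The function (B.3) equals $2\pi P\circ\Phi$, which vanishes at infinity. Also $h_q(0)=0$ for $q\ge1$. This gives (b).

If $h(t)=\sum c_nt^n$ near zero, then

$$h_q(r)=\sum_{k\ge0}2^{-q-2k}\binom{q+2k}{k}c_{q+2k}\,r^{q+2k}. \tag{B.4}$$

Thus $h_0$ and $h_1$ determine $h$, and $h_1\equiv0$ exactly when $h$ is even. For even $h$, we have $h_2\equiv0$ exactly when $h$ is constant. If all the $h_q$ with $q\ge1$ vanish at one $r>0$, then $h$ is constant on $[-r,r]$, and hence everywhere.

Since $p$ is centered, $h$ determines $Q$. Dividing characteristic functions, it determines the law of $\xi\cdot x_1$. That law is Gaussian exactly when $h$ is constant, and symmetric exactly when $h$ is even. The Cramér–Wold theorem now gives (c) and (d).

By (B.4), $h_q^2$ is analytic in $r^2=-2\log\lambda$ near $r=0$. This is the first half of (e). For the second half, suppose that all the $F_{q,\xi}^2$ with $q\ge1$ are analytic at $\lambda=0$. Then these $h_q$ are meromorphic functions of $\sqrt\lambda$ near $0$.

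The function $h(r\cos\theta)$ is annihilated by $\sin\theta\,\partial_r+r^{-1}\cos\theta\,\partial_\theta$. Take the Fourier coefficient of order $q+1$ and use $r\partial_r=2(\log\lambda)\lambda\partial_\lambda$. This gives

$$2(\log\lambda)\,\lambda\partial_\lambda(h_q-h_{q+2})=q\,h_q+(q+2)h_{q+2}.$$

Since $\log\lambda$ is not meromorphic in $\sqrt\lambda$, both sides vanish identically for every $q\ge1$. The left side shows that $h_q-h_{q+2}$ is constant, and its value at $r=0$ is zero. The right side then gives $h_q\equiv0$. By (c), $\mu$ is Gaussian. ∎

### B.3 An algebra that separates targets

Primes on functions of $(\mu,\lambda)$ denote $\partial_\lambda$. Call a *weight* any product $W=F_{q,\xi}F_{q,\eta}$ with $q\ge1$. Let $\mathcal A$ be the smallest real algebra of functions on $\mathcal K\times(0,1)$ that contains the constants and all the $F_{0,\xi}'$, and is stable under

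$$L_Wa=(Wa)''$$

for every weight $W$. Its elements are even in $\mu$ and holomorphic on the neighborhoods of Lemma B.2(a). For $a,b\in\mathcal A$ we have

$$Wa'b'=\tfrac12\big[L_W(ab)-aL_Wb-bL_Wa+ab\,L_W1\big]\in\mathcal A. \tag{B.5}$$

For $\mu\in\mathcal K_*$, Lemma B.2(e) provides a weight that is not a polynomial in $\lambda$. Its second derivative is an element of $\mathcal A$ that is nonconstant on $\{\mu\}\times(0,1)$.

**Lemma B.3.** *Let $\mu\in\mathcal K_*$ and $\lambda_0\in(0,1)$.*

(i) *Some $a\in\mathcal A$ has $a'(\mu,\lambda_0)\ne0$.*

(ii) *If $b(\nu,\lambda_1)=b(\mu,\lambda_0)$ for all $b\in\mathcal A$, then $\lambda_1=\lambda_0$ and $\nu\in\{\mu,\check\mu\}$.*

*Proof.* **Step 1: rigidity.** Let $\alpha$ be an analytic diffeomorphism between open subintervals of $(0,1)$ such that

$$b(\nu,\alpha(\lambda))=b(\mu,\lambda)\qquad\text{for all }b\in\mathcal A. \tag{B.6}$$

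We claim that $\alpha$ is the identity and $\nu\in\{\mu,\check\mu\}$.

Choose $a\in\mathcal A$ with $a(\mu,\cdot)$ nonconstant. Applying (B.6) to $a$ and to $Wa'^2$ gives, for every weight,

$$W(\nu,\alpha(\lambda))=\alpha'(\lambda)^2\,W(\mu,\lambda). \tag{B.7}$$

Next take $b=L_Wa-aL_W1=Wa''+2W'a'$. The chain rule and (B.7) give

$$b(\nu,\alpha(\lambda))=b(\mu,\lambda)+3(Wa')(\mu,\lambda)\,\frac{\alpha''(\lambda)}{\alpha'(\lambda)}.$$

Hence $\alpha$ is affine, and we extend it to $\mathbb R$. By analyticity, (B.7) holds on the whole interval $(0,1)\cap\alpha^{-1}(0,1)$. It also shows that $\nu$ is not Gaussian.

At an endpoint $\lambda_*$ of this interval, one of $\lambda_*$ and $\alpha(\lambda_*)$ lies in $\{0,1\}$. By Lemma B.2(b), both sides of (B.7) tend to zero there, for every weight. By Lemma B.2(c), the other point also lies in $\{0,1\}$. Thus $\alpha(\lambda)=\lambda$ or $\alpha(\lambda)=1-\lambda$. The second case would give $F_{q,\xi}(\mu,\lambda)^2=F_{q,\xi}(\nu,1-\lambda)^2$ for all $q\ge1$ and all $\xi$, contrary to Lemma B.2(e).

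So $\alpha$ is the identity. The functions $F_{0,\xi}'$ agree for $\mu$ and $\nu$, and therefore so do the $F_{0,\xi}$, by Lemma B.2(b). All the products $F_{1,\xi}F_{1,\eta}$ agree as well. By analyticity, $F_{1,\xi}(\nu,\cdot)=\sigma F_{1,\xi}(\mu,\cdot)$ with one sign $\sigma$ for all $\xi$. Lemma B.2(d) proves the claim.

**Step 2: proof of (i).** Fix a weight with $W(\mu,\lambda_0)\ne0$. If $b(\mu,\cdot)$ vanishes at $\lambda_0$ to exact order $n\ge2$, then $L_Wb$ vanishes there to exact order $n-2$.

Suppose that (i) fails. Then no element of $\mathcal A$ vanishes to odd order, and some element $a$ vanishes to order exactly two. Write $a=\pm s^2$ in a local analytic coordinate $s$. Every $b\in\mathcal A$ is then even in $s$, since otherwise subtracting a polynomial in $a$ would leave a zero of odd order. So $s\mapsto-s$ satisfies (B.6) with $\nu=\mu$, contrary to Step 1.

**Step 3: proof of (ii).** Choose $a$ and $W$ with $Wa'^2\ne0$ at $(\mu,\lambda_0)$. By (B.5), the same holds at $(\nu,\lambda_1)$. The derivation $Wa'\partial_\lambda$ preserves $\mathcal A$, and its flow time is an analytic coordinate near each of the two points. In these coordinates, every $b\in\mathcal A$ has the same Taylor series at both points. Matching the coordinates gives (B.6) with $\alpha(\lambda_0)=\lambda_1$, and Step 1 applies. ∎

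We need approximation together with derivatives in $\lambda$, so the Stone–Weierstrass theorem alone does not suffice.

**Lemma B.4.** *The closure of $\mathcal A$ in $C(\mathcal K;C^\infty(0,1))$ contains every even $f$ in this space with compact support in $\mathcal K_*\times(0,1)$.*

*Proof.* Let $\Lambda\subset(0,1)$ be any compact interval with $\operatorname{supp}f\subset\mathcal K\times\operatorname{int}\Lambda$. It suffices to show that $f$ lies in the closure $\overline{\mathcal A}$ taken in $C(\mathcal K;C^\infty(\Lambda))$. This closure is an algebra and is stable under (B.5). By polynomial approximation, it is also stable under composition with smooth functions.

Fix $(\mu_0,\lambda_0)\in\operatorname{supp}f$. By Lemma B.3(i), choose $a\in\mathcal A$ and a weight $W$ with $a=0$ and $Wa'^2\ne0$ at this point. Use $s=a(\mu,\lambda)$ as a local coordinate. There are a compact, reflection-invariant neighborhood $N\subset\mathcal K_*$ of $\{\mu_0,\check\mu_0\}$ and a number $\delta>0$ with the following properties.

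- The inverse $\lambda=\ell(\mu,s)$, and all the functions $b(\mu,\ell(\mu,s))$ with $b\in\mathcal A$, are holomorphic for $|s|<3\delta$ and jointly continuous in $(\mu,s)$.
- The set $V=\{(\mu,\ell(\mu,s)):\mu\in N,\ s\in[-\delta,\delta]\}$ lies in $\mathcal K\times\Lambda$, and $Wa'^2\ne0$ on it.

By Lemma B.3(ii) and compactness, there are finitely many $b_k\in\mathcal A$ that vanish at $(\mu_0,\lambda_0)$ and satisfy $\sum b_k^2\ge1$ outside the interior of $V$. Composing $\sum b_k^2$ with a cutoff gives a function $\beta\in\overline{\mathcal A}$ that is supported in the interior of $V$ and equals $1$ near $(\mu_0,\lambda_0)$.

On $V$ we have $\partial_sb=Wa'b'/(Wa'^2)$. By induction, each $\partial_s^nb$ agrees on $V$ with an element of $\overline{\mathcal A}$. By Cauchy's estimates, the Taylor series

$$b(\mu,\ell(\mu,0))=\sum_{n\ge0}\frac{(-s)^n}{n!}\,\partial_s^nb$$

converges on $V$ together with all its $s$-derivatives. Therefore $\beta\cdot b(\mu,\ell(\mu,0))\in\overline{\mathcal A}$ for every $b\in\mathcal A$.

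The functions $\mu\mapsto b(\mu,\ell(\mu,0))$ form an algebra that contains the constants. By Lemma B.3(ii), it separates the points of $N$ modulo reflection. The Stone–Weierstrass theorem gives $\beta\chi(\mu)\in\overline{\mathcal A}$ for every even $\chi\in C(N)$. Multiplying by powers of $a$ and approximating $f$ by polynomials in $s$ gives $\beta f\in\overline{\mathcal A}$.

Finally, cover $\operatorname{supp}f$ by finitely many sets $\{\beta_k=1\}$ and write $f=\sum_k\beta_kf\prod_{l<k}(1-\beta_l)$. ∎

### B.4 All Hamiltonians are attainable

The odd coordinates $y_k=\int_0^{z_k}e^{-t^2/2}dt$ carry $\gamma$ to the uniform measure on an open cube. In these coordinates the planar field $u_H$ becomes

$$u^{ij}_H=\partial_{y_j}H\,\partial_{y_i}-\partial_{y_i}H\,\partial_{y_j}.$$

We use the same formula when $H$ depends on all the coordinates.

**Lemma B.5.** *For $i\ne j$, $c\in C_c(\mathcal K_*)$, and $H$ smooth on the cube, the family $c(\mu)u^{ij}_H+c(\check\mu)u^{ij}_{H(-\,\cdot)}$ is attainable.*

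*Proof.* By splitting $c$ and $H$ into even and odd parts, it suffices to treat $c(\mu)u_H^{ij}$ when $c$ and $H$ have the same parity.

Let $\mathfrak g_q=\mathfrak g_{-q}$ be the closed space of real functions $f(\mu,\lambda)$ of parity $(-1)^q$ such that $f\cos q\theta$ and $f\sin q\theta$ generate attainable fields. Integrating (B.3) over the direction of $e$, against a sine or cosine, shows that $F_{q,\xi}\in\mathfrak g_q$. The bracket of $fe^{\mathrm iq\theta}$ and $ge^{\mathrm in\theta}$ gives the rule

$$f\in\mathfrak g_q,\ g\in\mathfrak g_n\quad\Longrightarrow\quad nf'g-qfg'\in\mathfrak g_{q+n}. \tag{B.8}$$

**Step 1: multipliers.** The even functions $a$ with $a\mathfrak g_q\subset\mathfrak g_q$ for all $q\ne0$ form a closed algebra $\mathcal M$. By (B.8), it contains $f'$ for every $f\in\mathfrak g_0$.

If $a\in\mathcal M$, apply (B.8) to $aF_{q,\xi}\in\mathfrak g_q$ and $F_{q,\eta}\in\mathfrak g_{-q}$. This gives $(Wa)'\in\mathfrak g_0$, and so $L_Wa\in\mathcal M$. Hence $\mathcal A\subset\mathcal M$, and $\mathcal M$ contains all the functions of Lemma B.4.

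**Step 2: the first two modes.** Fix $\mu\in\mathcal K_*$ and $\lambda_0\in(0,1)$. Let $\mathcal I_n$ be the set of germs at $\lambda_0$ of the functions $f(\mu,\cdot)$ with $f\in\mathfrak g_n$. For $n\ne0$ it is an ideal of smooth germs, by Step 1.

By Lemma B.2(c), $1\in\mathcal I_q=\mathcal I_{-q}$ for some $q\ge1$. Two applications of (B.8) show that every $\mathcal I_n$ is stable under $g\mapsto g''$. An ideal containing a nonzero analytic germ contains an even power of $\lambda-\lambda_0$. If it is also stable under second derivatives, it contains $1$.

By Lemma B.2(c), it follows that $1\in\mathcal I_1$ if $\mu\ne\check\mu$, and $1\in\mathcal I_2$ if $\mu=\check\mu$. In the first case, (B.8) applied to the germs $1$ and $\lambda$ also gives $1\in\mathcal I_2$.

Now let $f$ have parity $(-1)^n$. Suppose its support is compact in $\mathcal K_*\times(0,1)$ if $n=2$, or compact in $\{\mu\ne\check\mu\}\times(0,1)$ if $n=1$. By the above, there are finitely many $f_k\in\mathfrak g_n$ with no common zero on this support. Then

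$$f=\sum_k\frac{ff_k}{\sum_lf_l^2}\,f_k\in\mathfrak g_n,$$

because each coefficient lies in $\mathcal M$. An odd function of $\mu$ vanishes where $\mu=\check\mu$. Taking limits, we conclude for $n=1,2$ that $\mathfrak g_n$ contains $c(\mu)f(\lambda)$, for every smooth $f$ and every $c\in C_c(\mathcal K_*)$ of parity $(-1)^n$.

**Step 3: all modes.** Take an even $\chi\in C_c(\mathcal K_*)$ equal to $1$ on $\operatorname{supp}c$. Then $\chi\in\mathfrak g_{\pm2}$, and (B.8) turns $cf\in\mathfrak g_n$ into $cf'\in\mathfrak g_{n\pm2}$. So the conclusion of Step 2 holds for all $n$. Summing Fourier series proves the lemma when $H$ depends only on $(y_i,y_j)$.

**Step 4: the other coordinates.** For $k\ne i,j$, the shear $\chi y_k\partial_{y_i}$ is attainable, by the planar case in the $(i,k)$-plane. Moreover,

$$[\chi y_k\partial_{y_i},\,c\,u^{ij}_H]=c\,u^{ij}_{y_k\partial_{y_i}H}.$$

Starting from monomials in $(y_i,y_j)$, this operation produces every monomial of the same degree. Polynomials are dense in the smooth functions on the cube, so the lemma follows. ∎

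### B.5 Sorting

Divide the cube into equal dyadic cells. Call two cells $D,D'$ with $D'\ne\pm D$ *exchangeable* if there is a continuous path $(w_s)_{s\in[0,1]}$ in $\mathrm{Aut}$ with the following properties. Each $w_s$ is the identity outside $D\cup D'$, the map $w_0$ is the identity, $w_1$ exchanges the two cells, and

$$\big(w_{c(\mu)}\circ\check w_{c(\check\mu)}\big)_{\mu\in\mathcal K}\in\overline{\mathrm{Hol}}\qquad\text{for all }c\in C_c(\mathcal K_*;[0,1]). \tag{B.9}$$

**Lemma B.6.** *Any two cells with $D'\ne\pm D$ are exchangeable.*

*Proof.* First let the cells be adjacent in direction $i$, and choose $j\ne i$. Their union is a rectangle in $(y_i,y_j)$ times a cube in the other coordinates. Its interior lies in $U$ and is disjoint from its reflection.

For even $p$, let $n_p$ be the weighted $\ell^p$ distance from the center of the rectangle whose unit ball is inscribed in the rectangle. The Hamiltonian $n_p^2$ is homogeneous of degree two and centrally symmetric. Its orbits therefore sweep out area at a constant rate and have a common period. Half a period is the half-turn of the rectangle, and we rescale the Hamiltonian so that this takes unit time.

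Modify the Hamiltonian, as a function of $n_p$, so that it is constant near $n_p=0$ and vanishes near and beyond $n_p=1$. Also cut it off near the boundary in the other coordinates. Let $p\to\infty$ while the modified regions shrink. The flows converge in measure, uniformly for $s\in[0,1]$, to the corresponding motion $w_s$ along concentric rectangles. Lemma B.5 gives (B.9).

Now suppose that $(D,D')$ and $(D',D'')$ are exchangeable, through paths $w$ and $\tilde w$, and that $D''\ne\pm D$. Conjugate the family (B.9) for $w$ by the family (B.9) for $\tilde w$, taking the latter with an even coefficient equal to $1$ on $\operatorname{supp}c$. Wherever the first family is nontrivial, this is conjugation by one fixed odd map, which fixes $D$ and carries $D'$ to $D''$. So $(D,D'')$ is exchangeable.

Since $d\ge2$, the grid remains connected after $-D$ is removed. Induction along a simple path completes the proof. ∎

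**Proof of (B.2).** Fix $\varepsilon>0$. By compactness, choose a grid so fine that the cell averages $\bar S_\mu$ and $\bar T_\mu$ are within $\varepsilon$ of $S_\mu$ and $T_\mu$, for all $\mu\in\mathcal K$. For a permutation $\pi$ of the cells, put

$$E_\mu(\pi)=\|\bar S_\mu\circ\pi-\bar T_\mu\|.$$

This is continuous in $\mu$, and $E_{\check\mu}(\check\pi)=E_\mu(\pi)$ by equivariance.

The laws of $\bar S_\mu$ and $\bar T_\mu$ are within $2\varepsilon$ in $W_2$. By Birkhoff's theorem, some $\pi$ has $E_\mu(\pi)\le2\varepsilon$. If $\mu=\check\mu$, both maps are odd. In that case we apply Birkhoff's theorem to pairs of opposite cells, with values in the metric quotient $\mathbb R^d/\{\pm1\}$, and choose signs that attain the quotient distances. This gives an odd $\pi$. If $\mu$ is Gaussian, the velocities of (2) are commuting symmetric linear maps, so $S_\mu(z)=C^{1/2}z=T_\mu(z)$, and we take $\pi=\mathrm{id}$.

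We can thus cover $\mathcal K$ by reflection-invariant open sets $V_1,\dots,V_L$, with permutations $\pi_k(\mu)$ such that $E_\mu(\pi_k(\mu))<3\varepsilon$ on $V_k$. Each $V_k$ is of one of three types:

1. $\pi_k$ is the identity.
2. $V_k\subset\mathcal K_*$, and $\pi_k$ is a fixed odd permutation.
3. $V_k\subset\mathcal K_*$ is the disjoint union of an open set $V_k^+$ and its reflection. The permutation is a fixed $\pi$ on the first and $\check\pi$ on the second.

Take an even partition of unity $(\chi_k)$ subordinate to this cover. Put $\sigma_0=0$ and $\sigma_k=\chi_1+\dots+\chi_k$.

Subdivide each cell into $2M$ dyadic subcells. Label them by $\{1,\dots,M\}\times\{1,2\}$, so that opposite subcells have the same label. *Layer* $l$ is the union of the subcells whose first label is $l$. A permutation of the cells acts on each layer by preserving labels. Define

$$\omega_{kl}(\mu)=\text{length of }\ [M\sigma_{k-1}(\mu),M\sigma_k(\mu)]\cap[l-1,l].$$

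These functions are even, continuous, and compactly supported in $V_k$. They satisfy $\sum_k\omega_{kl}=1$.

For each $(k,l)$ we construct $g^{kl}\in\overline{\mathrm{Hol}}$ with three properties. It moves only layer $l$, it is the identity where $\omega_{kl}=0$, and it permutes the subcells of that layer by $\pi_k(\mu)$ where $\omega_{kl}=1$.

- For type 1, take the identity.
- For type 2, the action on a layer consists of two copies of a signed permutation, so it has an even number of sign changes. It is therefore a product of double transpositions $(D,D')(-D,-D')$ with $D'\ne\pm D$. Compose the corresponding families (B.9), with $c=\omega_{kl}$.
- For type 3, write the action of $\pi$ as a product of transpositions $(D,D')$ with $D'\ne\pm D$. Compose the families (B.9), with $c=\omega_{kl}\mathbf 1_{V_k^+}$.

Let $g$ be the product of all the $g^{kl}$. For each $\mu$, all but at most $L$ layers have one weight $\omega_{kl}(\mu)$ equal to $1$ and the others equal to $0$. Each such layer contributes at most $9\varepsilon^2/M$ to $\|\bar S_\mu\circ g_\mu-\bar T_\mu\|^2$. Every other layer is preserved by $g_\mu$, so it contributes at most $(\|S_\mu\|+\|T_\mu\|)^2/M$. Hence

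$$\|S_\mu\circ g_\mu-T_\mu\|\le2\varepsilon+\Big(9\varepsilon^2+\frac{4L}{M}\sup_{\nu\in\mathcal K}\int|x|^2d\nu\Big)^{1/2}.$$

The number $L$ was fixed before $M$. For large $M$, the right side is at most $6\varepsilon$. This proves (B.2) and Proposition 1. ∎

## C Proof of Proposition 4

Assume $m=0$. The hypothesis gives $\mu\ne\check\mu$. Take $\mathcal K=\{\mu,\check\mu\}$. An equivariant family is then determined by its value at $\mu$, so we drop the parameter and the parity conditions.

We now allow only loops with $B=s\,\mathrm{Id}$ and $s\ge0$. Multiplying the interpolant by a scalar function that equals $1$ at both ends of the loop puts it in the form (6), without changing its flow map. By Section B.5, it suffices to prove the conclusion of Lemma B.5 for these loops. The case $s=0$ shows that all the fields $\Omega z$ are attainable.

**Step 1: the generators.** Let $\rho_s$, $v_s$ and $\Phi_s$ be the density, velocity and flow of $x_0+sx_1$. Jensen's inequality gives

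$$|\nabla\log\rho_s(x)|^2\le2\log\mathbb E\big[e^{|x_0|^2/2}\mid x_0+sx_1=x\big]=-2\log\mathbb E\,e^{-|x-sx_1|^2/2}\le\mathbb E|x-sx_1|^2.$$

So $v_s=(x+\nabla\log\rho_s)/s$ has linear growth for $s>0$. It is also locally bounded near $s=0$. Hence $\Phi_s$ is smooth and defined everywhere. By (B.1), the field

$$Z_{s,\Omega}=(\nabla\Phi_s)^{-1}(-\Omega\nabla\log\rho_s)\circ\Phi_s$$

is attainable.

**Step 2: expansion at small signal.** Let $C=\operatorname{Cov}(x_1)$ and $\Lambda_s=(\mathrm{Id}+s^2C)^{1/2}$. Define the Hermite cubic

$$f(z)=\tfrac16\,\mathbb E\big[(z\cdot x_1)^3-3|x_1|^2\,z\cdot x_1\big].$$

Expand the density $\mathbb E\,\gamma(x-sx_1)$ and the current $\mathbb E[x_1\gamma(x-sx_1)]$ in $s$, and compare with the target $N(0,C)$. Since the third moment is finite, dominated convergence gives, locally uniformly with all spatial derivatives,

$$-\nabla\log\rho_s=\Lambda_s^{-2}x-s^3\nabla f+o(s^3),\qquad v_s=sC\Lambda_s^{-2}x+s^2\nabla f+o(s^2).$$

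Integrating the ODE gives $\Phi_s=\Lambda_sz+\frac13s^3\nabla f+o(s^3)$. Therefore

$$Z_{s,\Omega}=\Lambda_s^{-1}\Omega\Lambda_s^{-1}z-\tfrac13s^3\,G_{\Omega,f}+o(s^3),\qquad G_{\Omega,f}=\nabla^2f\,\Omega z+2\Omega\nabla f.$$

The matrix $\Lambda_s^{-1}\Omega\Lambda_s^{-1}$ is skew-symmetric, so the first term is attainable. By Lemma B.1, $G_{\Omega,f}$ is attainable for every $\Omega$.

**Step 3: extracting a planar field.** Consider the space of Hermite cubics $\tilde f$ such that $G_{\Omega,\tilde f}$ is attainable for all $\Omega$. We have

$$R^{-1}G_{\Omega,\tilde f}(Rz)=G_{R^{-1}\Omega R,\,\tilde f\circ R}(z).$$

Taking brackets with rotation fields shows that this space is invariant under $\mathfrak{so}(d)$, and hence under $SO(d)$.

The Hermite cubics split into two inequivalent irreducible parts: the harmonic cubics, and the functions $f_w=(w\cdot z)(|z|^2-d-2)$ with $w\in\mathbb R^d$. By hypothesis, $\Delta f=z\cdot\mathbb E[|x_1|^2x_1]$ is nonzero. So the space contains every $f_w$.

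A direct computation gives $G_{\Omega,f_w}=6P_{\Omega,w}+2V_{\Omega w}$, where

$$P_{\Omega,w}=(w\cdot z)\Omega z-\Omega w,\qquad V_a=|z|^2a-(a\cdot z)z-(d-1)a.$$

Set $w=e_k$ and $\Omega=ae_k^T-e_ka^T$, and sum over $k$. The terms $P_{\Omega,w}$ sum to $V_a$, and the vectors $\Omega w$ sum to $(d-1)a$. The total is $(2d+4)V_a$. Thus every $V_a$ is attainable, and so is every $P_{\Omega,w}$.

**Step 4: conclusion.** For $w$ in the $(i,j)$-plane, $P_{J,w}$ has Hamiltonian $\lambda\,w\cdot z$. So $F=\lambda r$ belongs to $\mathfrak g_1$. By (B.8), the function $(F^2)''=-4\log\lambda-6$ is a multiplier.

This function is a global coordinate on $(0,1)$, so polynomials in it are dense in $C^\infty(0,1)$. Since $F>0$, it follows that $\mathfrak g_{\pm1}=C^\infty(0,1)$. Applying (B.8) with $1\in\mathfrak g_{\pm1}$ gives the same for every mode. Step 4 of Lemma B.5 and Section B.5 now apply unchanged. ∎

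## D Proof of Proposition 5

Write $x_t=G_t+B_tY$, where $G_t=A_tx_0+B_t\zeta$. This Gaussian vector is independent of $Y$, and its covariance $C_t=A_tA_t^T+B_tB_t^T$ is invertible on $[0,1]$. Gaussian conditioning gives $\mathbb E[\dot G_t\mid G_t]=K_tG_t$, with $K_tC_t+C_tK_t^T=\dot C_t$. Hence

$$v_t(x)=K_tx+(\dot B_t-K_tB_t)\,\mathbb E[Y\mid x_t=x].$$

The conditional mean has Jacobian $\Sigma_t(x)B_t^TC_t^{-1}$, where $\Sigma_t(x)=\operatorname{Cov}(Y\mid x_t=x)$ has trace at most $b^2$. In particular, $v_t$ is globally Lipschitz.

The symmetric part of $B_t^TC_t^{-1}(\dot B_t-K_tB_t)$ is $\frac12\dot N_t$. Therefore

$$\nabla\cdot v_t(x)=\tfrac12\,\tfrac{d}{dt}\log\det C_t+\tfrac12\operatorname{tr}\big(\dot N_t\Sigma_t(x)\big).$$

Since $C_0=C_1=\mathrm{Id}$, the change of variables formula gives

$$\log\gamma(z)-\log\rho_1(X_1(z))=\tfrac12\int_0^1\operatorname{tr}\big(\dot N_t\Sigma_t(X_t(z))\big)\,dt.$$

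This proves (8). If $\dot N_t$ is positive semidefinite, then $\int_0^1\|\dot N_t\|_{\rm op}\,dt\le\operatorname{tr}(N_1-N_0)=d$. ∎
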